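# The Memory Cost of Full-Matrix Adaptivity in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The GGT optimizer makes full-matrix adaptive regularization affordable by keeping a short window of gradients. We ask how much memory a gain over SGD requires in the stochastic non-convex setting where GGT was analyzed. We answer this, up to logarithmic factors, for smooth high-dimensional problems whose gradient noise is Gaussian on an unknown $k$-dimensional subspace and whose gradient field preserves the orthogonal complement.

For $k\ge\sigma^2/\epsilon^2$, every randomized algorithm with $o(kd)$ bits needs the $\Omega(\sigma^2/\epsilon^4)$ queries of SGD to find an $\epsilon$-critical point in dimension $d$. With $\widetilde O(kd)$ bits, $O(k+\epsilon^{-2})$ queries suffice. On our hard instances with $k=\sigma^2/\epsilon^2$, GGT in exact arithmetic with a warm-up schedule overtakes SGD when its window passes $k$, up to logarithmic factors. On such instances in dimension $\widetilde\Theta(\epsilon^{-2})$, with rank $\Theta(d)$, full-matrix AdaGrad with this schedule takes $\widetilde O(\epsilon^{-10/3})$ steps, while every algorithm with $o(d^2)$ bits takes $\Omega(\epsilon^{-4})$.

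## 1 Introduction

Stochastic gradient descent stores one vector and finds an $\epsilon$-critical point of a smooth function with $O(\epsilon^{-4})$ noisy gradients [GL13]. No method improves on this in the worst case [ACD+23]. Additional optimizer state is therefore a bet that the problem has some structure worth remembering.

Full-matrix AdaGrad [DHS11] remembers the entire $d\times d$ second-moment matrix of the gradients. Agarwal et al. [ABC+19] proposed GGT, which keeps only the last $r$ gradients. For a variant that empties its buffer periodically, they proved a bound of $O(\mu^2\sigma^2/\epsilon^4)$ queries. Here $\mu$ is a data-dependent *adaptive ratio*, and they argued that $\mu^2$ can be as small as $1/d$. This leaves open whether a large gain and a small memory are compatible.

In this paper, we construct problems on which they are not. The gain available is $\widetilde\Theta(d)$, and all of it disappears for algorithms with subquadratic memory. The objective is a fixed smooth function, and the noise is additive, Gaussian and independent of the query. For noise of any rank, we find the tradeoff between memory and queries up to logarithmic factors. It consists of a single step.

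We then analyze the sliding-window algorithm that Agarwal et al. implement. On the same problems it gains a polynomial factor once the window is polynomially larger than the rank of the noise. The restarted variant in their theorem, run for the prescribed number of windows, gains nothing at any window length.

### 1.1 Related work

Chains of hidden directions give the tight lower bounds for finding critical points with exact [CDHS20] and noisy [ACD+23] gradients, and we follow that template. The oracle of [ACD+23] has query-dependent noise and is hard regardless of memory. We need instances that become easy with enough memory.

Memory–query tradeoffs in convex optimization were asked for in [WS19] and established in [MSSV22, BZJ23, CP23]; see [Bla24, YB26] for feasibility problems. Forcing an algorithm to relearn a hidden subspace as it moves along a chain is the idea of Marsden et al. [MSSV22]. Our recovery game is a relative of the correlated vector game of Chen and Peng [CP23].

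The strongest bounds we know for Lipschitz convex minimization are those of Menart, Nikolov and Shamir [MNS26]. With $M$ bits, randomized algorithms need $\widetilde\Omega(d^2/\sqrt M)$ queries, a bound that falls to $\widetilde\Omega(d)$ near quadratic memory. For deterministic algorithms they show a jump there to $\widetilde\Omega(d^{4/3})$. In our different oracle model, the jump holds for randomized algorithms, goes from $O(d)$ to $\widetilde\Omega(d^2)$, and is tight on both sides.

Shampoo [GKS18] and Sketchy [FCS+23] are other ways to compress the AdaGrad matrix. Wan and Fang [WF26] determine the preconditioner rank needed in linear regression, within a class of momentum methods with a fixed preconditioner. Our bound in bits places no restriction on the update rule. Jiang, Maladkar and Mokhtari [JMM24] separate diagonal AdaGrad from SGD for $\ell_1$-stationarity. We use the Euclidean criterion and separate full-matrix AdaGrad from all small-memory algorithms. Removing a dominant subspace from the gradient, as one of our upper bounds does, has been studied empirically in [SAY25].

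## 2 The hard instances

The noise lives in a random subspace $V$. The objective descends along a path with orthonormal steps $h_1,\dots,h_J\in V^\perp$. An algorithm that knows $V$ can remove the noise and read off each step at once. We will show that an algorithm that cannot store $V$ must pay for the noise again at every step.

### 2.1 A chain with local gates

In the usual chains, $h_{j+1}$ becomes visible once $\langle x,h_j\rangle$ is large. Under Gaussian noise, an algorithm can trigger this by scaling up a weak estimate of $h_j$. We use gates that open only near the path.

Fix a smooth function $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $0\le\varphi'\le2$. Put $R=4000$, $B=100R\sqrt J$, and

$$\theta(z)=R\varphi(z-1),\qquad \omega(z)=5\varphi(z+3)\varphi(3-z),\qquad \psi(u)=\varphi(2-4u),$$

$$\Phi(z)=\int_0^z\theta,\qquad W(z)=\int_z^\infty\omega .$$

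Thus $\psi=1$ up to $1/4$ and $\psi=0$ from $1/2$ on. Also $0\le W\le30$, and $W$ vanishes on $[3,\infty)$. Write

$$z_i=\langle x,h_i\rangle,\qquad p_j=R\sum_{i\le j}h_i,\qquad v_j(x)=x-p_{j-1}-\sum_{i>j}\theta(z_i)h_i .$$

The objective is

$$f(x)=\frac12\|x\|^2-\psi\Big(\frac{\|x\|}{B}\Big)\sum_{i=1}^J\Phi(z_i)+\sum_{j=1}^J\psi\Big(\frac{\|v_j(x)\|}{R}\Big)W(z_j).\tag{1}$$

The first two terms have a local minimum at every $p_j$. The $j$-th *gate term*, in the last sum, removes the minimum at $p_{j-1}$ by tilting it toward $h_j$. The quadratic term also makes displacement along $V$ matter, so the noise cannot be ignored.

## 3 A memory threshold for adaptivity

Let $L$ be the smoothness, $\Delta$ the initial gap and $\sigma^2$ the noise variance. Set

$$K=L\Delta/\epsilon^2,\qquad N=\sigma^2/\epsilon^2 .$$

Gradient descent needs $O(K)$ exact gradients, and SGD needs $O(KN)$ noisy ones.

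### 3.1 The effective adaptive ratio

To compare with the $O(\mu^2KN)$ bound of [ABC+19], assign to an algorithm that uses $T$ queries the ratio $\mu_{\rm eff}^2=T/(KN)$. For noise of rank $k=N\le K$ and dimension $d\gtrsim K\log d$, our instances give the following.

| Algorithm | $\mu_{\rm eff}^2$ |
|---|---|
| Any algorithm with at most $ckd$ bits | $\Omega(1)$ |
| GGT with window $r\le k/8$ | $\Omega(1)$ |
| Restarted GGT, any window length, prescribed number of windows | $\Omega(1)$ |
| GGT with window $k\le r\le k^3$ and warm-up | $\widetilde O(\sqrt{k/r}+K^{-1/3})$ |
| Best algorithm with $\widetilde O(kd)$ bits, or with unlimited memory | $\Theta(1/k)$ |

### 3.2 The quadratic case

We state the case $k=\Theta(d)$ here. The general statements and all proofs are in the appendices.

**Theorem 3.1.** *Let $L=\Delta=\sigma=1$ and let $\epsilon$ be small. In some dimension $d=\Theta(\epsilon^{-2}\log(1/\epsilon))$, there is a distribution over smooth functions with additive Gaussian gradient noise on which querying an $\epsilon$-critical point with probability $3/4$ takes:*

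1. *$\Omega(\epsilon^{-4})$ queries for every algorithm with at most $cd^2$ bits, where $c>0$ is absolute;*
2. *$\widetilde O(\epsilon^{-2})$ queries for an algorithm with $O(d^2\log d)$ bits;*
3. *$\widetilde O(\epsilon^{-10/3})$ queries for full-matrix AdaGrad in exact arithmetic, with an explicit increasing learning rate.*

## 4 Conclusion

The gain of order $d$ envisioned in [ABC+19] is attainable, up to logarithms, in stochastic non-convex optimization. On our instances it requires enough memory to hold the noise subspace, and no substantially smaller sketch, window or factorization retains more than a constant-factor gain.

The instances are special, and we make no claim about how often such structure arises in training. We also do not know whether the exponent $10/3$ for AdaGrad is tight, or whether a constant learning rate achieves it.

## A Full analysis of the memory threshold

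We first fix the model, then prove the lower bound and give matching algorithms. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $P_U$ is the orthogonal projection onto $U$.

### A.1 Setting: aligned low-rank noise

**Definition A.1 (aligned instance).** An aligned instance of rank $k$ consists of a function $f:\mathbb R^d\to\mathbb R$ and a $k$-dimensional subspace $V$ such that

$$\|\nabla^2f\|\le L,\qquad f(0)-\inf f\le\Delta,\qquad \nabla f(V^\perp)\subseteq V^\perp .$$

A query at $x$ returns $\nabla f(x)+\xi$, with a fresh $\xi\sim\mathcal N(0,\frac{\sigma^2}{k}P_V)$.

The algorithm knows the numerical parameters, but not $f$ or $V$. It *succeeds* if some query satisfies $\|\nabla f(x)\|\le\epsilon$. An output counts as one more query. Our lower bound holds even if the oracle also returns the exact value $f(x)$. Our upper bounds do not use values.

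### A.2 Two abstractions for limited memory

An **$M$-bit algorithm** keeps $M$ bits between queries. Its query is any function of these bits, the time, and a random seed that it may reread for free. Its next state is any function of the same data and the answer.

An **$r$-register span method** keeps $r$ exact vectors, initially zero, and any number of real scalars. Its query is a linear combination of the registers. Its new registers are linear combinations of the old ones and the returned gradient. All coefficients and scalars are functions of the seed, the function values, and the inner products among these vectors observed so far.

The second model covers GGT without any assumption on precision. With $G_t$ the matrix of the last $r$ gradients, GGT performs

$$x_{t+1}=x_t-\eta_t\big[(G_tG_t^\top)^{1/2}+\delta I\big]^{-1}g_t,\qquad x_1=0.\tag{2}$$

Since $[(GG^\top)^{1/2}+\delta I]^{-1}G=G[(G^\top G)^{1/2}+\delta I]^{-1}$, this is an $r$-register span method, with or without exponential weights on the columns. The restarted variant with window $w$ [ABC+19, Algorithm 3] needs at most $w+3$ registers.

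### A.3 The lower bound and its proof

**Theorem A.2.** *Suppose $K\ge C$, $N\ge1$ and $d\ge C(k+K\log d)$. There is a distribution $\mathcal D$ on aligned instances of rank $k$ on which each of the following succeeds with probability at most $1/4$:*

1. *any algorithm with at most $ckd$ bits and at most $cK\min\{N,k\}$ queries;*
2. *any span method with at most $k/8$ registers and at most $cK\min\{N,k\}$ queries;*
3. *any algorithm with at most $cK$ queries.*

The theorem of [ABC+19] prescribes at least $8K$ windows of length $w$. If $w+3\le k/8$, part 2 applies. Otherwise these windows already cost $\Omega(Kk)$ queries. This gives the third row of the table in Section 3.1.

The proof uses two lemmas. Let $f_j$ denote formula (1) built from $h_1,\dots,h_j$ only, with $B$ unchanged.

**Lemma A.3.** *There are absolute constants $\ell,\alpha_0\ge1$ such that:*

1. *$\|\nabla^2f\|\le\ell$, $\;f(0)-\inf f\le R^2J$, and $\nabla f_j(x)\in\operatorname{span}(x,h_1,\dots,h_j)$.*
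2. *If $\|\nabla f(x)\|\le1$, then $\|x-p_J\|\le R/2$.*
3. *We have $f=f_j$ near $x$ if $\|x\|>B/2$, or if $\|x-p_j\|>R/2$ and $z_i<1$ for all $i>j$.*
4. *We can write $f_j(x)=F_j(x,z_j)$, where the smooth function $F_j$ is determined by $h_1,\dots,h_{j-1}$ and $|\partial_zF_j(x,z_j)|\le\alpha_0$.*

The second lemma concerns one link of the chain. Put $\nu=N/k$.

**The recovery game.** Let $V$ be a uniformly random $k$-dimensional subspace of $\mathbb R^D$.

- The player receives a list $Z$ of at most $k/8$ vectors in $V$, where the law of $(V,Z)$ is invariant under orthogonal maps. The player also receives advice that may depend arbitrarily on $(V,Z)$.
- A unit vector $h$ is then drawn uniformly from $V^\perp$.
- In round $t=1,\dots,n$, the player chooses $x_t$ and learns $\langle x_t,h\rangle$. The player then chooses $\alpha_t\in[-\alpha_0,\alpha_0]$ and learns $\alpha_th+\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,\nu P_V)$.
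- The player chooses $x_{n+1}$ and wins if $h$ is within distance $1/2$ of $\operatorname{span}(x_1,\dots,x_{n+1})$.

Memory is unlimited during the game.

**Lemma A.4.** *There are absolute constants $c_1,C_1>0$ such that the following holds. If $k\ge C_1$, $D\ge C_1k$, $1\le n\le c_1\min\{N,k\}$, and the advice takes at most $2^{c_1kD}$ values, then the player wins with probability at most $1/10$.*

We deduce the theorem first and prove the lemmas afterwards.

**Proof of Theorem A.2.** Let $J=\lfloor K/(\ell R^2)\rfloor$. Take $h_1,\dots,h_J$ and a basis of $V$ to be distinct columns of a Haar orthogonal matrix. The distribution $\mathcal D$ uses the function

$$x\mapsto\frac{\ell\epsilon^2}{L}\,f\Big(\frac{Lx}{\ell\epsilon}\Big),$$

which is aligned by Lemma A.3(1). Undoing the scaling, we work with $f$, target gradient norm $1$, and noise $\mathcal N(0,\nu P_V)$. Fix the seed, and let $T\le d^2$ be the number of queries.

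*A staged oracle.* Keep a counter $j$, initially $1$. On a query $x$, first increase $j$ by one if $\|x-p_j\|\le R/2$. Stop if now $j=J+1$. Otherwise answer using $f_j$.

Call a query an *accident* if $\|x\|\le B/2$ and $z_i\ge1$ for some $i$ larger than the counter before the query. While the counter is below $i$, the run depends only on $V$, $h_{<i}$ and the noise. Given these, $h_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. The spherical cap bound and a union bound give

$$\Pr[\text{some accident}]\le TJe^{-d/B^2}\le1/20 .$$

Suppose there is no accident. If a query leaves the counter unchanged, its answer is correct for $f$ by Lemma A.3(3). If it moves the counter from $j$ to $j+1\le J$, then $\|x\|\le B/2$, so $z_{j+1}<1$. Hence $\|x-p_{j+1}\|>R/2$, and the answer is again correct.

By Lemma A.3(2), a successful query has $\|x\|\le B/2$ and $z_J\ge R/2$. Without an accident, it must be made at counter $J$ and must stop the run. It therefore suffices to show that the staged run stops with probability at most $1/5$.

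Stopping takes at least $J$ queries. This proves part 3, and also parts 1 and 2 when $\min\{N,k\}$ is below a large constant. In the remaining case put $n=\lfloor c_1\min\{N,k\}\rfloor$. For small $c$ we have $T\le Jn/2$.

*Each stage is a recovery game.* Let $\tau_j$ be the index of the query that moves the counter to $j$, with $\tau_1=1$, and $\tau_j=\infty$ if there is none. Call stage $j$ *short* if $\tau_{j+1}$ is finite and $\tau_{j+1}\le\tau_j+n$.

Condition on $h_{<j}$, and let $\mathcal H$ be their orthogonal complement, of dimension $D\ge d/2$. The subspace $V$ is uniform in $\mathcal H$. Given $V$, the time $\tau_j$ and the state just before that query, $h_j$ is a uniform unit vector of $\mathcal H\cap V^\perp$ and the remaining noise is fresh. We hand this time and state to the player as follows.

- For a bit-limited algorithm, they form the advice. It takes at most $(T+1)2^{ckd}\le2^{c_1kD}$ values.
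- For a span method, condition also on $\tau_j$, the scalars, and the components of the registers along $h_{<j}$. Let $Z$ list their remaining components, which lie in $V$ by Lemma A.3(1). Applying an orthogonal map of $\mathcal H$ to $V$ and the noise applies the same map to $Z$ and changes none of the conditioned quantities. Thus $(V,Z)$ has an invariant law.

By Lemma A.3(4),

$$\nabla f_j(x)=\nabla_xF_j(x,z_j)+\partial_zF_j(x,z_j)\,h_j .$$

The player can therefore simulate a query $x$, including its function value, by submitting $P_{\mathcal H}x$ and choosing $\alpha=\partial_zF_j(x,z_j)$. If the stage is short, one of the first $n+1$ simulated queries satisfies $\|P_{\mathcal H}x/R-h_j\|\le1/2$, and the player wins. So each stage is short with probability at most $1/10$.

A run that stops within $Jn/2$ queries has at least $J/2$ short stages. By Markov's inequality this has probability at most $1/5$. ∎

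**Proof of Lemma A.3.** The $j$-th gate term vanishes outside the closed set

$$\mathcal U_j=\{x:\|v_j(x)\|\le R/2,\ z_j\le3\}.$$

On $\mathcal U_j$ we have $z_i\ge R/2$ for all $i<j$, so these sets are disjoint. We also have $\|x\|\le R\sqrt J+R/2<B/4$ there. The Jacobian of $v_j$ has norm at most $2R$. Hence the sum of the gate terms has gradient of norm at most $5+30\cdot8\cdot2=485$.

With $\chi(z)=\theta(z)^2-2z\theta(z)$, whose first two derivatives are bounded,

$$\|v_j(x)\|^2=\|x-p_{j-1}\|^2+\sum_{i>j}\chi(z_i).\tag{3}$$

The function $q\mapsto\psi(\sqrt q/R)$, extended by $1$ for $q<0$, is smooth with bounded derivatives. All these observations apply to each $f_j$ as well.

*Part 1.* The Hessian of (3) is bounded because the $h_i$ are orthonormal, and its gradient is bounded on $\mathcal U_j$. By disjointness, the sum of the gate terms has bounded Hessian.

The function $\sum_i\Phi(z_i)$ lies between $0$ and $R\sqrt J\|x\|$. Its gradient has norm at most $R\sqrt J$, and its Hessian has norm at most $2R$. The cutoff $\psi(\|x\|/B)$ is supported in $\|x\|\le B/2$, with first and second derivatives of order $1/B$ and $1/B^2$. So the middle term of (1) has bounded Hessian, and its gradient has norm at most $5R\sqrt J$.

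Finally, $f(0)\le30$ and $f(x)\ge\frac12\|x\|^2-R\sqrt J\|x\|\ge-R^2J/2$. The span property follows from (1) and (3).

*Part 2.* If $\|x\|\ge B/4$, then $\|\nabla f(x)\|\ge20R\sqrt J-485>1$. So $\|x\|<B/4$, and $u=x-\sum_i\theta(z_i)h_i$ has norm at most $486$. If every $z_i\ge2$, then $u=x-p_J$ and we are done.

Otherwise let $j$ be the first index with $z_j<2$. Then $\theta(z_j)=z_j-\langle u,h_j\rangle\le488$ and $v_j=u+\theta(z_j)h_j$. Thus $\|v_j\|\le974<R/4$, and near $x$ the gate terms sum to $W(z_j)$. This gives the contradiction

$$\langle\nabla f(x),h_j\rangle=z_j-\theta(z_j)-\omega(z_j)\le-2,$$

where we used that $\omega=5$ on $[-2,2]$.

*Part 3.* In the first case both functions equal $\frac12\|x\|^2$ near $x$. In the second, $\theta(z_i)$ and $\Phi(z_i)$ vanish near $x$ for $i>j$. Gate term $j+1$ vanishes because $v_{j+1}=x-p_j$. The later ones vanish because $z_{j+1}<R/2$.

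*Part 4.* Substitute (3) into the formula for $f_j$. Then $h_j$ appears only through $z_j$. The derivative in $z_j$ has a term bounded by $R$, a term bounded by $5$, and at most one bounded term involving $\chi'$. ∎

**Proof of Lemma A.4.** We may take the player to be deterministic. We first compress the noisy answers into one vector, by the rotation also used in Gaussian cloning [BBH18]. We then remove the advice by playing many games with the same $V$, a standard device in lower bounds with preprocessing (see [CGLQ20]). After compression, each additional game exposes only one more direction of $V$, so we can afford $\Omega(k)$ games.

*Step 1: one noisy copy of $h$ suffices.* Give the player $Y=\beta h+\xi$, where $\beta=\alpha_0\sqrt n$, together with $\zeta_1,\dots,\zeta_n$. Here $\xi$ and the $\zeta_t$ are independent $\mathcal N(0,\nu P_V)$ vectors.

The player can now generate the noisy answers. Suppose the player holds $Y'=\beta'h+\xi'$, initially $Y$, and requests $\alpha_t$. Choose $\vartheta\in[0,\pi]$ with $\cos\vartheta=\alpha_t/\beta'$. Use $Y'\cos\vartheta+\zeta_t\sin\vartheta$ as the answer, and keep $Y'\sin\vartheta-\zeta_t\cos\vartheta$.

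Given $V$, $h$ and the past, the noise parts of these two vectors are independent $\mathcal N(0,\nu P_V)$ vectors. The value $\beta'^2$ falls by $\alpha_t^2\le\alpha_0^2$, so the procedure lasts for $n$ rounds.

Append the $\zeta_t$ to $Z$. The list now has at most $k/4$ vectors, and the law of $(V,Z)$ is still invariant. Apart from $Z$ and the advice, the player sees only $Y$ and $n$ linear measurements of $h$. Let $p$ be the winning probability conditional on $V$, $Z$ and the advice.

*Step 2: many games are often won.* Let $m=\lfloor k/4\rfloor$. Play $m$ games with the same $V$, $Z$ and advice, using pairs $(h^i,\xi^i)$ drawn independently given $V$, and $Y^i=\beta h^i+\xi^i$. For game $i$ define

$$E=\operatorname{span}(Z,\xi^{<i}),\qquad F=\operatorname{span}(h^{<i}),\qquad U=(E+F+\mathbb RY^i)^\perp .$$

Call the game *typical* if $\|P_Uh^i\|^2\ge1/2$.

Put $h'=h^i-P_Fh^i\in V^\perp$ and $\xi'=\xi^i-P_E\xi^i\in V$. Then

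$$\|P_Uh^i\|^2=\|h'\|^2-\frac{\beta^2\|h'\|^4}{\beta^2\|h'\|^2+\|\xi'\|^2}\ge1-\|P_Fh^i\|^2-\frac{\beta^2}{\|\xi'\|^2}.$$

Condition on $V$, $Z$, the advice and the earlier games. Then $\|\xi'\|^2/\nu$ is chi-squared with at least $k/2$ degrees of freedom, so $\mathbb E\|\xi'\|^{-2}\le4/N$. Therefore

$$\mathbb E\big[1-\|P_Uh^i\|^2\big]\le\frac m{D-k}+\frac{4\alpha_0^2n}{N}\le\frac1{40}.$$

The game is thus atypical with conditional probability at most $1/20$. Conditioning on the games in turn gives

$$\Pr[\text{all }m\text{ games are typical and won}]\ge\mathbb E\,(p-1/20)_+^m .\tag{4}$$

*Step 3: with fixed advice they are rarely won.* Replace the advice by a fixed value, and do not condition on $V$. The joint law of $Z$ and all the pairs is invariant under orthogonal maps. Condition on $Z$, the earlier pairs, $Y^i$, and $h^i-P_Uh^i$. These determine the earlier outcomes and whether game $i$ is typical. By invariance, $P_Uh^i$ is uniform on a sphere in $U$, and $D'=\dim U\ge D/2$.

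Project the player's $n+1$ vectors onto $U$ and orthonormalize them in order, padding if necessary. After each measurement, the unmeasured part of $P_Uh^i$ is again uniform on a sphere. So its coordinates along these vectors have the law of $n+1$ fixed coordinates.

To win a typical game, these coordinates must carry at least half of $\|P_Uh^i\|^2$. With independent chi-squared variables, a Chernoff bound shows that this has probability

$$\Pr\big[\chi^2_{n+1}\ge\chi^2_{D'-n-1}\big]\le2^{(n+1)/2}(2/3)^{(D'-n-1)/2}\le2^{-D/10}.$$

Multiplying over the games and summing over the values of the advice bounds the left side of (4) by $2^{c_1kD-mD/10}$. Since $m\ge k/5$, Jensen's inequality gives

$$\mathbb Ep\le1/20+2^{5c_1D-D/10}\le1/10.\qquad∎$$

### A.4 Matching algorithms

**Theorem A.5.** *Let $K,N\ge1$ and $\mathcal L=\log(2dKN)$. On every aligned instance of rank $k$, success probability $3/4$ is achievable with:*

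1. *$O(k+K)$ queries and $O(kd\mathcal L)$ bits;*
2. *$O(K\min\{N,k\mathcal L\})$ queries and $O(d\mathcal L)$ bits.*

Under the hypotheses of Theorem A.2, raising the memory from $O(d\mathcal L)$ to $ckd$ bits therefore saves at most a logarithmic factor in queries.

**Proof.** Scale so that $L=\epsilon=1$, and start at $0$. If $x_{t+1}=x_t-\nabla f(x_t)+e_t$, smoothness gives

$$f(x_{t+1})\le f(x_t)-\tfrac12\|\nabla f(x_t)\|^2+\tfrac12\|e_t\|^2 .$$

So one of the first $T=\lceil4K\rceil$ iterates succeeds whenever $\sum_{t\le T}\|e_t\|^2\le T/2$. Averaging $\lceil100N\rceil$ gradients per step makes this sum at most $T/4$ with probability $0.96$.

Alternatively, it suffices to compute $x_{t+1}$ within $1/10$ of $P_{V^\perp}(x_t-g_t)$. Then $\|P_Vx_t\|\le1/10$ at all times. Alignment and smoothness give $\|P_V\nabla f(x_t)\|\le1/10$, and so $\|e_t\|\le3/10$. The difference of two answers at the same point is an isotropic Gaussian vector in $V$. This gives two ways to project.

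- Store $k$ such differences once. They span $V$.
- Starting from $u=x_t-g_t$, repeat the Kaczmarz step [SV09] $u\leftarrow u-\langle u,\zeta\rangle\zeta/\|\zeta\|^2$ with fresh differences $\zeta$. Each step preserves $P_{V^\perp}u$ and multiplies $\mathbb E\|P_Vu\|^2$ by $1-1/k$. With $O(k\mathcal L)$ steps per iterate, all $T$ projections have error at most $1/20$ with probability $0.99$.

It remains to round. With probability $0.99$, all vectors used have norm $e^{O(\mathcal L)}$ and all differences have norm at least $e^{-O(\mathcal L)}$. With the same probability, the $k$ stored differences have least singular value at least $e^{-O(\mathcal L)}$. Here we use that a standard Gaussian $k\times k$ matrix has least singular value below $u/\sqrt k$ with probability $O(u)$ [Ede88].

Keeping $C\mathcal L$ bits per coordinate thus perturbs each operation by an arbitrarily small inverse polynomial in $2dKN$. Projections are nonexpansive, so these errors at most add up within one iterate and fit in the remaining slack. ∎

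## B Example: the advantage of a long window

We now run the update (2), with unweighted columns, on the function (1). We use the normalized units of Section A.3. To return to the original units, multiply $\delta$ by $\epsilon$ and $\eta_t$ by $\ell\epsilon/L$. Set

$$\Lambda=C_2\log(2kJ),\qquad \delta=\Lambda^2\sqrt k,\qquad \lambda=\frac1{k\Lambda^3},\qquad a_t=\delta+\sqrt{\min\{t,r\}},\qquad \eta_t=\lambda a_t .$$

Here $C_2$ is a large absolute constant. The constants $c,C$ below do not depend on it.

**Theorem B.1.** *Let $1\le N\le k$ and $k\le r\le k^3$. On every instance in the support of $\mathcal D$, GGT in exact arithmetic with these parameters succeeds with probability at least $3/4$ within*

$$\widetilde O\big(kK^{2/3}+Kk\sqrt{k/r}\big)$$

*steps, where $\widetilde O$ hides powers of $\log(2kK)$.*

For $r=k^3\le K$ this is $\widetilde O(K)$, which is optimal by Theorem A.2(3). Informally, the preconditioner holds the step size along $V$ down, while a newly revealed direction gets a step size close to $s_t=\eta_t/\delta$.

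We have $\lambda\le s_t\le2/\Lambda^3\le1/(R+5)$. Define the clock $\Sigma_t=\sum_{i<t}s_i$. Concavity of $a_t$ gives $s_i\ge s_ti/t$ for $i\le t$, so

$$\Sigma_t-\Sigma_\tau\ge(t-\tau)s_t/2\qquad(1\le\tau\le t).\tag{5}$$

Let $T$ be the first time with $\Sigma_T\ge30J$. By (5) and $s_t\ge\sqrt{\min\{t,r\}}/(k^{3/2}\Lambda^5)$, this $T$ obeys the bound in the theorem. Also $\log T\le\Lambda/100$. Write

$$\gamma_t=\nabla f(x_t),\qquad g_t=\gamma_t+\xi_t,\qquad S_t=(G_tG_t^\top)^{1/2},\qquad A_t=\delta I+S_t .$$

**A guide sequence.** We compare $x_t$ with a sequence $\bar x_t\in\operatorname{span}(h_1,\dots,h_J)$ that starts at $0$. Let $y_t=x_t-\bar x_t$, and let $t^*$ be the first time with $\|y_t\|>1/2$. The *stage* $j_t$ is the first index $j$ with $\langle\bar x_t,h_j\rangle<4$, or $J+1$ if there is none. Put $h_{J+1}=0$.

For $t<t^*$ and $j=j_t$, we will show that

$$\gamma_t=\kappa_t(x_t-p_{j-1})-\alpha_th_j,\qquad \kappa_t\in[\tfrac12,1],\quad\alpha_t\in[0,R+5],\tag{6}$$

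with explicit coefficients determined by $x_t$ and $j$. The guide is then updated by

$$b_t=\kappa_t(\bar x_t-p_{j-1})-\alpha_th_j,\qquad\bar x_{t+1}=\bar x_t-s_tb_t .$$

In particular, $\gamma_t=\kappa_ty_t+b_t$.

**Lemma B.2.** *For $t<t^*$, identity (6) holds, $\|\gamma_t\|\le3R$, and $\|S_tb_t\|^2\le C/s_t$. If $t^*>T$, then $\|\gamma_T\|\le1$.*

Let $\check S_t$ and $\check A_t$ be the matrices obtained by replacing the current noise $\xi_t$ with $-\xi_t$.

**Lemma B.3.** *With probability at least $7/8$, for all $t<\min\{t^*,T\}$,*

$$\|A_t\|\le Ca_t,\qquad\|A_t^{-1}\xi_t\|^2+\|\check A_t^{-1}\xi_t\|^2\le Ck\Lambda/a_t^2 .$$

**Proof of Theorem B.1.** By Lemma B.2 it suffices to show that $t^*>T$. The preconditioner depends on the current noise, so we separate the part of the step that is odd in $\xi_t$. Define

$$Q_t=\eta_tA_t^{-1},\qquad\zeta_t=\frac{\eta_t}2\big(A_t^{-1}+\check A_t^{-1}\big)\xi_t,\qquad e_t=\frac12(\check S_t-S_t)\check A_t^{-1}\xi_t-\frac{S_tb_t}{\delta}.$$

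The identities $A^{-1}-\check A^{-1}=A^{-1}(\check S-S)\check A^{-1}$ and $A^{-1}-I/\delta=-A^{-1}S/\delta$ give, for $t<t^*$,

$$y_{t+1}=y_t-Q_t(\kappa_ty_t+e_t)-\zeta_t .\tag{7}$$

Given the past, $\zeta_t$ is an odd function of $\xi_t$.

The Araki–Yamagami inequality [AY81] states that

$$\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F .$$

Negating a column does not change $GG^\top$, so we may compute $\check S_t$ with current column $\xi_t-\gamma_t$. Hence $\|\check S_t-S_t\|\le2\sqrt2\|\gamma_t\|\le C$. On the event of Lemma B.3, using $\delta^{-2}=\lambda/\Lambda$, we obtain

$$c\lambda I\preceq Q_t\preceq s_tI,\qquad s_t\|e_t\|^2\le C\lambda/\Lambda,\qquad\|\zeta_t\|^2\le C\lambda/\Lambda^2 .\tag{8}$$

Square (7), and use $\kappa_t\ge1/2$, $s_t\le1/12$ and $2|y^\top Qe|\le\frac14y^\top Qy+4e^\top Qe$. This gives

$$\begin{aligned}\|y_{t+1}\|^2&\le\|y_t\|^2-\tfrac12y_t^\top Q_ty_t+5s_t\|e_t\|^2+3\|\zeta_t\|^2-2\langle y_t,\zeta_t\rangle\\&\le(1-c\lambda)\|y_t\|^2+C\lambda/\Lambda-2\langle y_t,\zeta_t\rangle .\end{aligned}$$

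Let $X_t=-2\langle y_t,\zeta_t\rangle$ if $t<t^*$ and $\zeta_t$ obeys the last bound in (8), and let $X_t=0$ otherwise. By symmetry, the $X_t$ are martingale differences, and $X_t^2\le C\lambda/\Lambda^2$. Azuma's inequality gives, for each $t$,

$$\Pr\Big[\sum_{\tau<t}(1-c\lambda)^{t-1-\tau}X_\tau>\frac18\Big]\le e^{-c'\Lambda^2}$$

for an absolute $c'>0$. With probability at least $3/4$, the event of Lemma B.3 holds and none of these deviations occurs for $t\le T$. If $t^*\le T$, unrolling the recursion then gives $\|y_{t^*}\|^2\le C/\Lambda+1/8<1/4$, a contradiction. ∎

**Proof of Lemma B.2.** *The form of the gradient.* Write $\bar z_i=\langle\bar x_t,h_i\rangle$ and $j=j_t$. We maintain two invariants:

- $\bar z_i\in[4,R]$ for $i<j$, $\;\bar z_j\in[0,4)$, and $\bar z_i=0$ for $i>j$;
- $x_t$ and all earlier gradients lie in $V+\operatorname{span}(h_1,\dots,h_j)$.

Since $\|y_t\|\le1/2$, the point $x_t$ has $z_i\ge3.5$ for $i<j$, $z_j\in[-0.5,4.5]$, $z_i=0$ for $i>j$, and norm below $B/4$. Only gate term $j$ can be active, and $v_j=x-p_{j-1}$ nearby. Differentiating (1) gives (6) with

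$$\alpha_t=\theta(z_j)+\psi(\|v_j\|/R)\,\omega(z_j),\qquad\kappa_t=1+\frac{W(z_j)\,\psi'(\|v_j\|/R)}{R\|v_j\|}.$$

The fraction is taken to be zero when $\|v_j\|<R/4$, and it always lies in $[-960/R^2,0]$. In stage $J+1$ we have $\kappa_t=1$ and $\alpha_t=0$.

The guide's update multiplies $R-\bar z_i$ by $1-s_t\kappa_t$ for $i<j$. It replaces $\bar z_j$ by $(1-s_t\kappa_t)\bar z_j+s_t\alpha_t\in[0,5)$. The step of GGT lies in the span of its window. So both invariants persist, and $j_{t+1}\in\{j,j+1\}$.

*The length of a stage.* Let $\Pi_l$ project onto $\operatorname{span}(h_1,\dots,h_l)$, and put $u_l=\|\Pi_l\bar x_t-p_l\|$. For $l<j_t$, each step multiplies $u_l$ by at most $e^{-s_t/2}$.

Stage $j$ cannot end before $\alpha_t$ is positive. The first time it is, $\bar z_j=0$, so $\theta(z_j)=0$ and the gate must be open. Thus $u_{j-1}\le R/2+1/2\le R$ from then on. It follows that $u_j\le\sqrt2R$ at the start of stage $j+1$. Since $u_0=0$, we always have $u_{j_t-1}\le\sqrt2R$, and so $\|b_t\|,\|\gamma_t\|\le3R$.

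Once the clock has advanced by $5$ in a stage $j\le J$, we have $u_{j-1}\le R/8$, and hence $\|x_t-p_{j-1}\|\le R/4$. The gate is then fully open, so $\alpha_t\ge5$ and $\bar z_j$ grows by at least $s_t$ per step. Each such stage therefore takes at most $11$ units of clock time.

If $t^*>T$, stage $J+1$ has lasted at least $19$ units by time $T$. Hence

$$\|\gamma_T\|=\|x_T-p_J\|\le\sqrt2Re^{-19/2}+\tfrac12<1 .$$

*Old gradients are almost orthogonal to $b_t$.* Let $\tau\le t$ and $l=\min\{j_\tau,J\}$. Since $b_t\perp V$, we have $|\langle g_\tau,b_t\rangle|\le3R\|\Pi_lb_t\|$. If $j_t=l$, then $\Sigma_t-\Sigma_\tau\le11$. If $j_t>l$, then $\|\Pi_lb_t\|\le u_l$, and stage $l+1$ began no later than clock time $\Sigma_\tau+11$. In both cases

$$\langle g_\tau,b_t\rangle^2\le Ce^{-(\Sigma_t-\Sigma_\tau)}.$$

By (5), $\|S_tb_t\|^2\le\sum_{\tau\le t}\langle g_\tau,b_t\rangle^2\le C\sum_{i\ge0}e^{-is_t/2}\le C/s_t$. ∎

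**Proof of Lemma B.3.** Fix $t$, and recall that $\nu=N/k\le1$. Let $\Xi$ and $\Gamma$ have as columns the noise vectors and true gradients at the $n=\min\{t,r\}-1$ earlier times in the window. Each of the following fails with probability at most $2e^{-\Lambda/4}$.

1. $\|\xi_t\|^2\le\nu k\Lambda$.
2. $\big|\|\Xi^\top v\|-\sqrt{\nu n}\big|\le\sqrt\nu(\sqrt k+\sqrt\Lambda)$ for every unit $v\in V$.
3. The sum of $\gamma_\tau\xi_\tau^\top\mathbf 1\{\tau<t^*,\ \|\xi_\tau\|^2\le\nu k\Lambda\}$ over these $n$ times has squared Frobenius norm at most $9R^2\nu nk\Lambda^2$.

Item 1 is a chi-squared tail bound. Item 2 is the Gaussian singular value bound [DS01]: with probability $1-2e^{-u^2/2}$, a standard Gaussian $n\times k$ matrix maps every unit vector to one of length $\sqrt n\pm(\sqrt k+u)$. Item 3 uses Azuma's inequality in Hilbert space [Pin94]: a sum of $n$ martingale differences of norm at most $b$ has norm above $ub\sqrt n$ with probability at most $2e^{-u^2/2}$.

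With probability at least $7/8$, all three hold for every $t\le T$. For $t<t^*$, the sum in item 3 is then $\Gamma\Xi^\top$. The first claim follows from

$$\|S_t\|=\|G_t\|\le\|\Xi\|+\|\xi_t\|+3R\sqrt{n+1}\le Ca_t .$$

For the second, let $A$ be either $A_t$ or $\check A_t$, let $x\in\mathbb R^d$, and put $v=P_Vx$. Dropping the current column and completing a square gives

$$\|Ax\|^2\ge\delta^2\|x\|^2+\|\Xi^\top v+\Gamma^\top x\|^2\ge\|\Xi^\top v\|^2-\|\Gamma\Xi^\top v\|^2/\delta^2 .$$

If $n\ge\delta^2$, the right side is at least $\nu n(\frac12-9R^2/\Lambda^2)\|v\|^2\ge\nu n\|v\|^2/4$. If $n<\delta^2$, use $\|Ax\|\ge\delta\|v\|$ instead. In both cases $\|Ax\|^2\ge c\nu a_t^2\|P_Vx\|^2$. Hence $\|A^{-1}P_V\|^2\le C/(\nu a_t^2)$, and item 1 completes the proof. ∎

**Proof of Theorem 3.1.** Here $K=N=\epsilon^{-2}$. With $C$ as in Theorem A.2, take $d=\lceil C'K\log K\rceil$ for a large constant $C'$, and $k=\lfloor d/(2C)\rfloor\ge N$. Theorems A.2 and A.5 give parts 1 and 2.

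Theorem B.1 with $r=k^3$ gives $\widetilde O(kK^{2/3})=\widetilde O(\epsilon^{-10/3})$ steps. For small $\epsilon$ this is less than $r$. No gradient ever leaves the window, so the algorithm is full-matrix AdaGrad, which proves part 3. ∎
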